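# Learning-Augmented Control: An Energy Argument for Competitive MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Li's competitive ratio bound for Learning-Augmented Control (LAC) of constrained nonlinear systems. The known analysis follows each control error through all later stages. We replace it by one Pythagorean identity, which needs only Lipschitz dependence of optimal trajectories on their initial states. The sensitivity estimate, previously imported from the theory of nonlinear programs, follows from a diagonal rescaling of the optimality conditions. All constants are explicit. They involve the truncation error of the planning window and a Lipschitz constant of the dynamics, and two examples show that neither can be omitted.

## I. Introduction

A model predictive controller (MPC) is only as good as its forecasts. Learned forecasts can be much better than nominal ones, but they can also fail without warning. Li [1] proposed LAC, which plans with a mixture of the two and learns the mixing weight from delayed feedback. The main result, [1, Theorem 2], bounds its competitive ratio in terms of the better forecast. It extends a line of work begun for linear quadratic control (LQC) in [2].

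The proof in [1] follows the perturbation method of Lin et al. [3], [4]. It starts from four exponentially decaying perturbation bounds (EDPBs). These rest on a theorem of Shin, Anitescu and Zavala [5], proved through strong regularity, directional derivatives of solution maps, and the decay of inverses of banded matrices. Each state and action deviation is then expanded over all earlier errors, and the resulting convolutions are estimated. The related analysis in [6] also proceeds by convolution. We know of no other proof of Li's theorem.

**Contributions.** We prove the theorem from its assumptions, using no lemma of [1] and no sensitivity theorem. The main simplification is Lemma 2, where a single telescoping energy replaces the expansions and convolutions. Table I compares the two proofs.

| Step | Proof in [1] | This work |
|---|---|---|
| Sensitivity | Four EDPBs, imported from [3]–[5] | One weighted Lipschitz bound, proved directly |
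| Trajectory error | Two expansions over past times, two convolution estimates | One Pythagorean identity |
| Learning | Reduction to $k$ learners, cited regret bound | One telescoping sum |
| Cost | Cited comparison lemma, optimization of a free parameter | Taylor's inequality |

*Table I. Ingredients of the two proofs.*

Our proof also repairs three steps of the original. An incorrect least-squares identity is replaced by an inequality (Section IV-A). Two unproved per-step estimates are replaced by explicit constants (Section III-A). The theorem asserts that a suitable constant $C$ and weights $\rho$ exist, and we prove it in that form. The stronger reading, in which they depend only on the constants named in the assumptions, is false (Section V).

Several ingredients are borrowed. The per-step error is from [4]. Our energy is the classical sum-of-squares Lyapunov function of Datko [7], applied to a pair of trajectories as in incremental stability theory [8]. Exponential rescaling is due to Combes and Thomas [9], and weighted norms are used for local sensitivity in optimal control in [10], [11]. The regret calculation is Zinkevich's [12], with the delay scheme of [13]. The gradient bound for nonnegative smooth functions is standard [14].

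**Notation.** Let $[T]=\{0,\dots,T-1\}$, and let $t'=\min\{t+k,T\}$, where $k\ge1$ is the window size. Vectors and stacked sequences carry the Euclidean norm, and matrices the operator norm.

## II. Preliminaries and Problem Formulation

Starting from a fixed $x_0\in\mathsf X$, the system obeys
$$
x_{t+1}=f_t(x_t,u_t;\phi_t^\star),\quad h_t(x_t,u_t;\phi^\star_t)\le0,\quad u_t\in\mathsf U,\quad x_{t+1}\in\mathsf X\qquad(t\in[T]). \tag{1}
$$
A policy $\pi$ pays
$$
J(\pi)=\sum_{t\in[T]}c_t(x_t,u_t;\phi_t^\star)+c_T(x_T;\phi_T^\star).
$$
The unknown parameters lie in a convex set $\Phi\ni0$ of diameter $\gamma>0$. Assumptions 1–4 below are those of [1].

**Assumption 1** (Smoothness). The system is stabilizable. The functions $f_t,h_t,c_t$ are $C^2$ in all arguments, up to the boundary of $\Phi$. The costs are nonnegative, convex and $\ell$-smooth.

**Assumption 2** (Invariance). The set $\mathsf X$ is convex. For all $t$, $x\in\mathsf X$ and $\phi\in\Phi$, some $u\in\mathsf U$ satisfies $h_t(x,u;\phi)\le0$ and $f_t(x,u;\phi)\in\mathsf X$. A pair $(x,u)\in\mathsf X\times\mathsf U$ that satisfies these two conditions for one $\phi\in\Phi$ satisfies them for all.

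### A. Preliminaries: MPC and Assumptions

*1) Model predictive control.* Given data $r=(x_t,\phi_{t:N})\in\mathsf X\times\Phi^{N-t+1}$, consider the program
$$
\min\ \sum_{\tau=t}^{N-1}c_\tau(x_\tau,u_\tau;\phi_\tau)+c_T(x_N;\phi_N), \tag{2}
$$
subject to (1) for $t\le\tau<N$, with $\phi_\tau$ in place of $\phi^\star_\tau$. Its variables are the *steps* $p_\tau=(u_\tau,x_{\tau+1})$. We use two cases.

- The *window program* has $N=t'$. Its first action is $u_t(x_t;\phi_{t:t'})$.
- The *clairvoyant program* has $N=T$ and the true parameters. Its solution is $Z_t(x_t)=(p_t,\dots,p_{T-1})$, with first action $u_t^\circ(x_t)$.

We let $Z_T$ be empty. The offline optimum is $p^\star=Z_0(x_0)$, and its cost is $J^\star$.

*2) Second and first-order assumptions.* Let $\mathcal L$ be the Lagrangian of (2), with membership in $\mathsf X$ and $\mathsf U$ written as $C^2$ inequalities. As in [1], speaking of *the* solution presupposes a unique minimizer. Write $z(r)$ for the primal-dual solution, and set $H_1=\nabla^2_{zz}\mathcal L$ and $H_2=\nabla^2_{zr}\mathcal L$ at $(z(r),r)$. The next two assumptions apply to all data and to $N\in\{t',T\}$, the two cases used in the proof in [1].

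**Assumption 3** (Regularity). The solution satisfies the strong second-order sufficient condition and the linear independence constraint qualification (LICQ).

**Assumption 4** (Spectrum). There are $\overline\sigma,\underline\sigma>0$ such that $\|H_1\|,\|H_2\|\le\overline\sigma$, and the singular values of $H_1[\mathcal B,\mathcal B]$ are at least $\underline\sigma$ for every admissible $\mathcal B$. An index set is *admissible* if it contains the primal variables, the equality multipliers and the nonzero inequality multipliers, and contains no multiplier of an inactive constraint.

In [1], $H_2$ is misprinted as a submatrix of $H_1$. We use the derivative with respect to the data, as in [5], from which the assumption is taken.

Set
$$
L=2\overline\sigma/\underline\sigma,\qquad \theta=(1+\underline\sigma/2)^{-1}.
$$

**Lemma 1.** *Each $Z_t$ is $L$-Lipschitz on $\mathsf X$. The solution of the window program is $L$-Lipschitz in its data, and*
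$$
\|u_t(x;\phi_{t:t'})-u_t(x;\varphi_{t:t'})\|\le\sum_{\tau=t}^{t'}L\theta^{\tau-t}\|\phi_\tau-\varphi_\tau\|. \tag{3}
$$

The proof is in Appendix A. This lemma takes the place of the result that [1] quotes without proof.

### B. Problem Formulation

At time $t$, the controller receives predictions $\phi_{\tau|t}\in\Phi$ and nominal values $\kappa_{\tau|t}\in\Phi$ for $t\le\tau<t'$, together with a terminal parameter in $\Phi$. It learns $\phi^\star_t$ at time $t+1$. The two errors are
$$
\varepsilon_{\tau|t}=\phi^\star_\tau-\phi_{\tau|t},\qquad \overline\varepsilon_{\tau|t}=\phi^\star_\tau-\kappa_{\tau|t}.
$$
For weights $\rho:\mathbb N\to\mathbb R_+$, let
$$
\|\boldsymbol\varepsilon\|_\rho^2=\sum_{t\in[T]}\Big(\sum_{\tau=t}^{t'-1}\rho(\tau-t)\|\varepsilon_{\tau|t}\|\Big)^2,\qquad
\varpi=\frac{\|\boldsymbol\varepsilon\|_\rho^2\,\|\overline{\boldsymbol\varepsilon}\|_\rho^2}{\|\boldsymbol\varepsilon\|_\rho^2+\|\overline{\boldsymbol\varepsilon}\|_\rho^2},
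$$
with $\varpi=0$ if both errors vanish. A bound on the competitive ratio $\mathsf{CR}(\pi)$ means a bound on $J(\pi)/J^\star$ for all true, predicted and nominal parameters with $J^\star>0$.

## III. Learning-Augmented Control

At time $t$, LAC chooses a confidence $\lambda_t\in[0,1]$. It solves the window program with stage parameters $\lambda_t\phi_{\tau|t}+(1-\lambda_t)\kappa_{\tau|t}\in\Phi$ and applies the first action. By Assumption 2, this action is also feasible for $\phi_t^\star$, so the closed loop satisfies (1).

### A. Sensitivity Analysis

We first fix the constants. Call a state *reachable* if it can occur, for some true parameters, when every earlier action comes from a window program with arbitrary parameters in $\Phi$. By Lemma 1 and induction on $t$, the reachable states are bounded, and so are the first actions of both programs started from them. Hence the following two numbers are finite.

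- $L_f$ is the supremum of $\|\nabla_uf_t\|$ over $t$, over $\Phi$, and over a ball containing these state-action pairs.
- $\Delta$ is the *truncation error*: the supremum of $\|u_t(x;\phi^\star_{t:t+k-1},\psi)-u_t^\circ(x)\|$ over $t<T-k$, states $x$ reachable at time $t$, $\psi\in\Phi$, and all true parameters. It is zero if $k\ge T$.

Define
$$
\begin{gathered}
\rho(j)=L\theta^j\ \ (j\ne k),\qquad \rho(k)=\max\{L\theta^k,\Delta/\gamma\},\\
C=\max\Big\{\sum_{j\ge0}\rho(j),\ (1+L)(1+2L)(1+L_f)\Big\}.
\end{gathered}\tag{4}
$$
These do not depend on the true, predicted or nominal parameters.

The next lemma shows that per-step errors do not accumulate, whatever the policy.

**Lemma 2.** *Let $p=(p_t)_{t\in[T]}$ be any trajectory satisfying (1), and let $p_t^\circ$ be the first step of $Z_t(x_t)$. If every $Z_t$ is $L$-Lipschitz, then*
$$
\|p-p^\star\|\le(1+L)(1+2L)\,\|p-p^\circ\|.
$$

The proof is in Appendix B.

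### B. Delayed Confidence Learning

The loss of confidence $\lambda$ at time $t$ is
$$
\xi_t(\lambda)=\Big(\sum_{\tau=t}^{t'-1}\rho(\tau-t)\,\|\lambda\varepsilon_{\tau|t}+(1-\lambda)\overline\varepsilon_{\tau|t}\|\Big)^2 .
$$
This function is convex and is known by time $t+k$. LAC picks $\lambda_0,\dots,\lambda_{k-1}\in[0,1]$ arbitrarily and sets
$$
\lambda_{t+k}=\mathsf{Proj}_{[0,1]}(\lambda_t-\beta g_t),\qquad g_t\in\partial\xi_t(\lambda_t). \tag{5}
$$
We use the step size implicit in [1, Appendix B], namely $\beta=\big(4C^2\gamma^2\sqrt{T/k+1}\big)^{-1}$.

**Lemma 3.** *For every $\lambda\in[0,1]$,*
$$
\sum_{t\in[T]}\big(\xi_t(\lambda_t)-\xi_t(\lambda)\big)\le\mathcal R:=4C^2\gamma^2\sqrt{Tk+k^2}.
$$

The proof is in Appendix C.

## IV. Main Results

### A. Competitive Control Guarantee

**Theorem 1** ([1, Theorem 2]). *Under Assumptions 1–4, there are a constant $C>0$ and weights $\rho$ with $\sum_{t\in[T]}\rho(t)\le C$ such that*
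$$
\mathsf{CR}(\pi_{\mathrm{LAC}})\le1+2\sqrt\zeta+\zeta,
$$
*where*
$$
\zeta=\frac{(3C^2+2)\,\ell}{J^\star}\Big(\gamma^2\rho^2(k)T+\varpi+4C^2\gamma^2\sqrt{Tk+k^2}\Big).
$$
*One may take $\rho$ and $C$ from (4).*

The three terms of $\zeta$ account for the finite window, the better forecast, and the learning of $\lambda_t$.

*Proof.* Let $p$ be the trajectory of LAC. By (3), replacing the mixed stage parameters at time $t$ by the true ones moves the action by at most $\sqrt{\xi_t(\lambda_t)}$. The resulting action is within $\gamma\rho(t'-t)$ of $u_t^\circ(x_t)$. For $t<T-k$, this holds because $\Delta\le\gamma\rho(k)$. Otherwise $t'=T$, the two programs differ only in the terminal parameter, and (3) applies again. Therefore
$$
\|p_t-p_t^\circ\|\le(1+L_f)\Big(\sqrt{\xi_t(\lambda_t)}+\gamma\rho(t'-t)\Big). \tag{6}
$$

Lemma 3 with $\lambda\in\{0,1\}$ gives
$$
\sum_t\xi_t(\lambda_t)\le\min\{\|\boldsymbol\varepsilon\|_\rho^2,\|\overline{\boldsymbol\varepsilon}\|_\rho^2\}+\mathcal R\le2(\varpi+\mathcal R/2). \tag{7}
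$$
Also,
$$
\sum_t\gamma^2\rho^2(t'-t)\le\gamma^2\rho^2(k)T+\gamma^2C^2\le\gamma^2\rho^2(k)T+\mathcal R/2 .
$$
Put $D=\|p-p^\star\|$. Lemma 2, (6), the triangle inequality and $(\sqrt{2a}+\sqrt b)^2\le3(a+b)$ yield
$$
D^2\le3C^2\big(\gamma^2\rho^2(k)T+\varpi+\mathcal R\big)\le\zeta J^\star/\ell .
$$

Finally, regard the total cost as a function $J(p)$ on the whole Euclidean space. It is nonnegative, and it is $\ell$-smooth because its summands use disjoint variables. With $g=\nabla J(p^\star)$,
$$
0\le J(p^\star-g/\ell)\le J^\star-\|g\|^2/(2\ell).
$$
Thus $\|g\|\le\sqrt{2\ell J^\star}$, and
$$
J(p)\le J^\star+\sqrt{2\ell J^\star}\,D+\tfrac\ell2D^2\le(1+2\sqrt\zeta+\zeta)J^\star.\qquad\blacksquare
$$

*Remark 1.* In place of (7), [1] uses the identity $\min_\lambda\sum_t\xi_t(\lambda)=\varpi$. This fails when $\boldsymbol\varepsilon=\overline{\boldsymbol\varepsilon}\ne0$, where the minimum is $2\varpi$. The proof above absorbs the factor $2$.

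*Remark 2.* Let $\chi=\overline\sigma/\underline\sigma$. Since $H_1$ contains a block $-I$, we have $\overline\sigma\ge1$, and (4) gives $C=O(\chi^2(1+L_f))+\Delta/\gamma$. So $C$ is independent of $T$ and $k$ whenever $\chi$, $L_f$ and $\Delta$ are bounded. If some terminal parameter in $\Phi$ always reproduces the clairvoyant first action, then (3) gives $\Delta\le\gamma L\theta^k$, and $\rho$ is exactly geometric.

*Remark 3.* The proof in [1] takes for granted that both components of $p_t-p_t^\circ$ have norm at most $\sqrt{\xi_t(\lambda_t)}+\gamma\rho(k)$ for its EDPB weights $\rho$. Wherever that is true, it can replace (6). Our proof then applies to those same weights, with $2$ in place of $1+L_f$ and no reference to $\Delta$.

### B. Revisit LQC

Let $f_t=Ax+Bu+\phi$, $c_t=x^\top Qx+u^\top Ru$ and $c_T=x^\top Px$, where $P$ is the stabilizing Riccati solution. Put $M=(R+B^\top PB)^{-1}B^\top$ and $F=A-BMPA$, so that $\|F^j\|\le C_F\rho_F^j$ with $\rho_F<1$. The first action of (2) is [15], [2]
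$$
-MPAx_t-M\sum_{\tau=t}^{N-1}(F^\top)^{\tau-t}P\phi_\tau .
$$
Here $L_f=\|B\|$. Subtracting the cases $N=t+k$ and $N=T$ gives
$$
\Delta\le\gamma\,\frac{C_F\|M\|\|P\|}{1-\rho_F}\,\rho_F^{k}.
$$
Both bounds are independent of the horizon, and $\rho(k)$ decays exponentially in $k$.

## V. Examples

We show that $C$ must account for both $\Delta$ and $L_f$. In both examples, $\mathsf X=\mathsf U=\mathbb R$, $\Phi=[0,1]$, $k=1$, $T\ge2$ and $c_T=x^2$, and there are no inequality constraints.

### A. Truncation Error

Let $f_t=4x+u+\phi$, $c_t=x^2+u^2$ and $x_0=1$. The singular values $s$ of the constraint Jacobian lie in $[1,6]$, and the eigenvalues of $H_1$ are $2$ and $1\pm\sqrt{1+s^2}$. For every $T$, the assumptions hold with $\underline\sigma=\sqrt2-1$ and $\overline\sigma=8$, and $L_f=1$.

Let all parameters and forecasts be zero. LAC plays $u_t=-2x_t$, so $J(\pi_{\mathrm{LAC}})\ge4^T$. Playing $u_0=-4$ shows that $J^\star\le17$. For $C\ge1$, the bound of Theorem 1 reads $J(\pi_{\mathrm{LAC}})=O(C^4T)$. Every valid $C$ therefore grows exponentially with $T$.

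### B. Lipschitz Constant of the Dynamics

Let $f_t=a(u-\phi)^3$, $c_t=1+x^2+(u-\phi)^2$ and $x_0=0$. Every program has the solution $u_\tau=\phi_\tau$, $x_{\tau+1}=0$, with zero multipliers. Thus $\Delta=0$, and $H_1,H_2$ do not depend on $a$.

Let $\phi_t^\star=1$, and let both forecasts be zero. Then $J^\star=T$ and $J(\pi_{\mathrm{LAC}})\ge a^2T$, whereas $\zeta=O(C^4)$ for $C\ge1$. Every valid $C$ therefore tends to infinity with $a$.

## VI. Conclusion

The general guarantee for LAC follows from a rescaled linearization, a Pythagorean identity and the basic inequality of online gradient descent. Lemma 2 makes no reference to LAC, so it applies to any controller whose per-step errors can be bounded. We have not addressed the separate upper and lower bounds for LQC in [1].

## References

[1] T. Li, "Learning-augmented control: Adaptively confidence learning for competitive MPC," arXiv:2507.14595, 2025.

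[2] T. Li, R. Yang, G. Qu, G. Shi, C. Yu, A. Wierman, and S. H. Low, "Robustness and consistency in linear quadratic control with untrusted predictions," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, 2022.

[3] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," *NeurIPS*, 2021.

[4] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," *NeurIPS*, 2022.

[5] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, vol. 32, 2022.

[6] A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, "Closed-loop finite-time analysis of suboptimal online control," arXiv:2312.05607.

[7] R. Datko, "Extending a theorem of A. M. Liapunov to Hilbert space," *J. Math. Anal. Appl.*, vol. 32, 1970.

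[8] D. N. Tran, B. S. Rüffer, and C. M. Kellett, "Convergence properties for discrete-time nonlinear systems," arXiv:1612.05327.

[9] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, 1973.

[10] L. Grüne, M. Schaller, and A. Schiela, "Abstract nonlinear sensitivity and turnpike analysis and an application to semilinear parabolic PDEs," *ESAIM Control Optim. Calc. Var.*, vol. 27, 2021.

[11] P. C. Huang and Z. Song, "Horizon-uniform sensitivity and decay of terminal reward perturbations in discrete-time Pontryagin systems," arXiv:2606.17762, 2026.

[12] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[13] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[14] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," *NeurIPS*, 2010.

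[15] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "The power of predictions in online control," *NeurIPS*, 2020.

## Appendix

### A. Proof of Lemma 1

Assign to stage $\tau$ the quantities $x_\tau,u_\tau,\phi_\tau$, the multipliers of the inequalities involving them, and the multiplier $\nu_\tau$ of $f_\tau-x_{\tau+1}=0$. Fix $\omega\in\{\theta,1\}$, and let $W$ multiply the stage-$\tau$ coordinates by $\omega^{\tau-t}$. We prove that, for any data $r,\tilde r$,
$$
\|W(z(\tilde r)-z(r))\|\le L\,\|W(\tilde r-r)\|. \tag{8}
$$
Taking $\omega=1$ gives the Lipschitz claims. Taking $\omega=\theta$ gives (3), since $u_t$ has weight $1$.

*Rescaling.* The only terms of $\mathcal L$ that couple different stages are $-\nu_\tau^\top x_{\tau+1}$, and they contain no data. Hence $WH_2=H_2W$. Moreover, $WH_1W^{-1}-H_1$ has at most one nonzero entry in each row and column, of modulus at most $\omega^{-1}-1\le\underline\sigma/2$. So, for admissible $\mathcal B$, the singular values of $(WH_1W^{-1})[\mathcal B,\mathcal B]$ are at least $\underline\sigma/2$.

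Suppose that $z$ is continuous on a segment of data, and let $\tilde r\to r$ within it. Write $\delta r=\tilde r-r$ and $\delta z=z(\tilde r)-z(r)$. Let $\mathcal B$ consist of the primal variables, the equality multipliers, and the inequality multipliers that are nonzero at $r$ or at $\tilde r$.

For $\tilde r$ near $r$, a multiplier that is nonzero at $r$ stays nonzero, and a constraint that is active at $\tilde r$ is active at $r$. So all constraints indexed by $\mathcal B$ are active at both points. Thus $\mathcal B$ is admissible at $r$, the vector $\delta z$ is supported on $\mathcal B$, and $\nabla_{\mathcal B}\mathcal L$ vanishes at both solutions. Subtracting,
$$
H_1[\mathcal B,\mathcal B]\,\delta z_{\mathcal B}=-(H_2\,\delta r)_{\mathcal B}+o(\|\delta z\|+\|\delta r\|).
$$
Multiplying by $W$ gives
$$
\big(\underline\sigma/2-o(1)\big)\|W\delta z\|\le\big(\overline\sigma+o(1)\big)\|W\delta r\|.
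$$
The pointwise Lipschitz constant in the weighted norms is therefore at most $L$ at every point of the segment, which implies (8) on that segment. The data set is convex, so only continuity remains.

*Continuity.* Continuous dependence is taken as given in [1], but it also follows from uniqueness. Fix a compact segment $I$ of data, and let $p(r)$ be the minimizer. If $r_n\to r$, then LICQ and the implicit function theorem give feasible points for $r_n$ that tend to $p(r)$. Every limit point of $p(r_n)$ is thus optimal for $r$, and so equals $p(r)$. Hence $p$ has a closed graph and is continuous wherever it is locally bounded. By LICQ, the multipliers are continuous there too.

Let $E\subseteq I$ be the closed set where $p$ is not locally bounded. By (8) and the closed graph, $p$ is $L$-Lipschitz on the closure of each component of $I\setminus E$. Suppose $E\neq\emptyset$. Baire's theorem, applied to the closed sets $E\cap\{\|p\|\le n\}$, gives a relatively open interval $I'$ meeting $E$ such that $p$ is bounded on $I'\cap E$. Every other point of $I'$ lies in a component with an endpoint in $I'\cap E$. So $p$ is bounded on $I'$, a contradiction. $\blacksquare$

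### B. Proof of Lemma 2

Compare the offline optimum with two continuations from $x_t$. One is clairvoyant at once, and the other takes the actual step first:
$$
d_t=\|Z_t(x_t)-Z_t(x_t^\star)\|,\qquad b_t=\big\|\big(p_t,Z_{t+1}(x_{t+1})\big)-Z_t(x_t^\star)\big\|.
$$
Write $p_t^\circ=(u_t^\circ,x_{t+1}^\circ)$. By the principle of optimality,
$$
Z_t(x_t^\star)=\big(p_t^\star,Z_{t+1}(x^\star_{t+1})\big),\qquad Z_t(x_t)=\big(p_t^\circ,Z_{t+1}(x^\circ_{t+1})\big).
$$
Pythagoras' theorem and the triangle inequality give, respectively,
$$
b_t^2=\|p_t-p_t^\star\|^2+d_{t+1}^2,\qquad |b_t-d_t|\le(1+L)\|p_t-p_t^\circ\|.
$$
Let $D=\|p-p^\star\|$, and stack $b_t$ and $d_t$ over $t\in[T]$. Since $d_0=d_T=0$, summing the identity gives $\|b\|^2=D^2+\|d\|^2$. In particular, $\|b\|\le D+\|d\|$. The Lipschitz bound gives $\|d\|\le LD$. Therefore
$$
D^2=(\|b\|-\|d\|)(\|b\|+\|d\|)\le(1+L)\|p-p^\circ\|\cdot(1+2L)D.\qquad\blacksquare
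$$

### C. Proof of Lemma 3

Because $\Phi$ is convex with diameter $\gamma$, the function $\sqrt{\xi_t}$ is $C\gamma$-Lipschitz and is at most $C\gamma$ on $[0,1]$. Hence $|g_t|\le G:=2C^2\gamma^2$. Use (5) to define $\lambda_{t+k}$ for every $t\in[T]$. Convexity and nonexpansiveness of the projection give
$$
2\beta\big(\xi_t(\lambda_t)-\xi_t(\lambda)\big)\le2\beta g_t(\lambda_t-\lambda)\le(\lambda_t-\lambda)^2-(\lambda_{t+k}-\lambda)^2+\beta^2G^2 .
$$
On summing over $t$, the differences telescope to at most $k$. Since $\beta=(2G\sqrt{T/k+1})^{-1}$, the regret is at most
$$
\frac{k}{2\beta}+\frac{\beta G^2T}{2}\le\frac54\,G\sqrt{Tk+k^2}\le\mathcal R.\qquad\blacksquare
$$
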